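\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}

\title{Causal Inference on Long Treatment Sequences\\ via Low-Rank Blip Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank tensor models of potential outcomes share information across treatment regimes, but their error bounds grow exponentially in the regime length $k$. We restrict the rank of a different array, the blip tensor. It holds the effect of switching one treatment and is indexed by subject, time and subsequent regime. We assume that outcomes are bounded and that this tensor has rank at most $d$ in the regime mode over an unlimited time horizon. The model permits arbitrary lag profiles, interactions of every order and infinitely many hidden states.

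Suppose that $N$ independent subjects are randomized with a constant probability in each of $T\ge(4d+2)k$ periods. For fixed $d$, we estimate the time-averaged means of all $2^k$ static regimes with uniform error of order $k^{3d+1/2}/\sqrt{NT}$, up to a power of $\log k$. Each estimate solves a convex program of polynomial size, and no mixing or signal-strength condition is needed. A lower bound shows that the exponent is optimal. We also consider sequentially ignorable studies with overlap whose known propensity scores stay within $\eta$ of a baseline score. The worst-case sample size remains polynomial when $k\eta^2=O(\log k)$. It is superpolynomial when $k\eta^2/\log^3k\to\infty$, even at rank one.
\end{abstract}

\section{Introduction}

Many questions in longitudinal studies concern sustained treatment, such as the effect of treating a patient in each of $k$ consecutive periods. Sequential ignorability identifies these effects (Robins, 1986). However, only an exponentially small fraction of subjects follows any given regime. Marginal structural models address this scarcity by specifying how the mean outcome depends on the regime, and their history-restricted versions shorten the regime (Neugebauer et al., 2007).

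Tensor completion offers a way to avoid such a specification. Mandal and Parkes (2019) and Gao et al.\ (2025) arrange the potential outcomes by subject, time and regime, and assume that this array has low rank. Both aim at flexible models for long studies, yet both need $k$ to be logarithmic in the sample size. In particular, the squared-error bound of Gao et al.\ contains the factor $\delta^{-2k}$, where $\delta$ is the overlap constant. It also concerns the global minimizer of a nonconvex loss. This leaves a basic question: can a rank restriction, with no further model for the dynamics, make long regimes estimable from polynomially many observations?

The rank of the outcome tensor cannot do so, even in a randomized trial (Example \ref{ex:tucker}). We show that the rank of the \emph{blip tensor} can, for bounded outcomes and constant-probability randomization. A blip is the effect of changing one treatment while the later treatments are held fixed (Robins, 1994). The key observation is that an interaction between two treatments is itself a difference of blips. If the blips span a $d$-dimensional space over an unlimited horizon, then interactions of every order stay in that space, and those of order at most $2d$ determine the rest. The main work is to prove that this extrapolation amplifies errors only polynomially, however ill-conditioned the model is.

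Other routes to long horizons use different assumptions. The factor models of Agarwal et al.\ (2026) allow unmeasured confounding and obtain their savings from additivity over time. In partially observed Markov models, Hu and Wager (2023) assume mixing and obtain a minimax rate slower than the parametric one. Uehara et al.\ (2023) and Zhang and Jiang (2025) obtain guarantees under coverage or revealing conditions. For stage-dependent models with only a few hidden states, Jajoo (2026) and Luo et al.\ (2026) prove exponential lower bounds. Farias et al.\ (2022) expand a treatment effect to low order around the randomized policy and bound the remainder. Here the remainder can be as large as the effect, and we recover it from the low-order terms.

We make three contributions, each for fixed rank $d$, bounded outcomes and static regimes: 1) under constant-probability randomization and follow-up $T\ge(4d+2)k$, we give a polynomial-time estimator of the time-averaged regime means whose uniform error is $k^{3d+1/2}/\sqrt{NT}$ up to logarithms; 2) we prove that this rate is minimax up to those logarithms, so about $k^{6d+1}$ subject-periods are necessary and sufficient; and 3) for known propensity scores, we show that polynomial rates survive arbitrary baseline confounding within the overlap bounds, and survive time-varying confounding only up to strength $k^{-1/2}$, again up to logarithms.

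Section \ref{sec:setup} sets out the causal framework. Section \ref{sec:model} introduces the model and the estimator. Section \ref{sec:theory} states the guarantees, and Section \ref{sec:disc} discusses their limits. The Appendix contains the proofs.

\section{Causal inference with long treatment sequences}\label{sec:setup}

\subsection{Notation and causal assumptions}

Subjects $i=1,\dots,N$ are independent but need not be identically distributed. Subject $i$ has baseline covariates $X_{i,0}$. In period $t$ the subject receives $A_{i,t}\in\{0,1\}$, after which an outcome $Y_{i,t}$ and covariates $X_{i,t}$ are recorded. Let $H_{i,t}=(X_{i,0:(t-1)},A_{i,1:(t-1)},Y_{i,1:(t-1)})$, and let superscripts denote potential values. The process is defined for all $t\ge1$, and the study observes its first $T$ periods.

\begin{assumption}[Causal structure]\label{as:causal}
Potential values at time $t$ depend only on $a_{1:t}$, and they equal the observed values at $a_{1:t}=A_{i,1:t}$. Given $H_{i,t}$, the treatment $A_{i,t}$ is independent of all potential values. All potential outcomes lie in $[0,1]$.
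\end{assumption}

\begin{assumption}[Design]\label{as:design}
The scores $e_{i,t}=\pr(A_{i,t}=1\mid H_{i,t})$ are known and lie in $[\delta,1-\delta]$, where $\delta>0$. For a known function $p(\cdot)$ with values in $[\delta,1-\delta]$, we have $|e_{i,t}-p(X_{i,0})|\le\eta$.
\end{assumption}

The parameter $\eta$ bounds the strength of time-varying confounding. We call the case $e_{i,t}\equiv p$ the \emph{Bernoulli design}. It is the simplest micro-randomized trial (see Boruvka et al., 2018). Throughout, $c$ and $C$ are positive constants that depend only on $(d,\delta)$, and $k\ge2$.

\subsection{History-restricted means}

Let $\A$ be the set of finite binary words, including the empty word, and let $\A_k$ contain those of length $k$. We write $|w|$ for length and use juxtaposition for concatenation. For a nonempty word $w$, define
\[
Q_{i,s}(w)=\E\{Y_{i,s+|w|-1}^{(A_{i,1:(s-1)},\,w)}\mid H_{i,s}\},
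\qquad
\mu(w)=\frac1{Nn}\sum_{i=1}^N\sum_{s=1}^nQ_{i,s}(w).
\]
Thus $\mu(w)$ is the mean outcome at the end of regime $w$, averaged over the subjects and over $n$ starting times. Our targets are $\mu(w)$ for $w\in\A_k$, and in particular $\tau=\mu(1^k)-\mu(0^k)$. Earlier treatments keep their natural values, so we need not assume that their effects have ended.

For $n=1$, $\E\mu(w)$ is the usual marginal mean of $Y_k^w$. For general $n$, it is a time average of the means of Neugebauer et al.\ (2007). Hoeffding's inequality gives $\E\max_{w\in\A_k}|\mu(w)-\E\mu(w)|\le\sqrt{k/N}$. Our upper bounds therefore extend to these population targets after this term is added.

\begin{example}[Low outcome rank is not enough]\label{ex:tucker}
Under the Bernoulli design, let the outcomes be conditionally independent Bernoulli variables with means $1/2+\theta\,1\{A_{i,(t-k+1):t}=1^k\}$, where $\theta\in\{0,1/4\}$. The mean outcome tensor has multilinear rank $(1,1,1)$, and $\tau=\theta$. The Kullback--Leibler divergence between the two data laws is at most $NTp^k$. Estimating $\tau$ accurately therefore requires $NT\ge cp^{-k}$.
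\end{example}

\section{Blip tensor completion}\label{sec:model}

\subsection{Preliminaries}

For a function $f$ on words and $v\in\A$, put
\[
(\partial_vf)(w)=f(v1w)-f(v0w).
\]
Fix a reference probability $p\in[\delta,1-\delta]$. A letter $p$ in a word means that we average over an independent Bernoulli$(p)$ letter in that position, and $p^j$ denotes $j$ such letters. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\be_t$ is the $t$th unit vector.

Let $\mathbb T$ be the set of $2k$th roots of unity. Given matrices $M_1,\dots,M_k$, write $M(\zeta)=\sum_j\zeta^jM_j$. For a string $\omega=(\zeta_1,\dots,\zeta_q)\in\mathbb T^q$, write $M(\omega)=M(\zeta_q)\cdots M(\zeta_1)$, with the empty product equal to $I$. Let $\mathcal T(M)$ be the $k\times k$ block matrix whose $(t,l)$ block is $M_{t-l}$ for $t>l$ and zero otherwise. It is a corner of a block circulant of order $2k$, so
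\begin{equation}\label{eq:toep}
\|\mathcal T(M)\|\le\max_{\zeta\in\mathbb T}\|M(\zeta)\|.
\end{equation}

\subsection{Model formulation}

The blip tensor has entries $\Gamma_{i,t}(w)=Q_{i,t}(1w)-Q_{i,t}(0w)$. We restrict only its third mode.

\begin{assumption}[Low blip rank]\label{as:rank}
There are a nonrandom function $u:\A\to\mathbb R^d$ and random vectors $V_{i,t}$ such that $\Gamma_{i,t}(w)=V_{i,t}^\intercal u(w)$ almost surely for all $i$, all $t\ge1$ and all $w\in\A$.
\end{assumption}

Only the upper bound $d\ge1$ is known. The loadings $V_{i,t}$ may depend on the subject, the period and the history.

\begin{example}[Distributed lags]
Suppose $\E(Y_{i,t}\mid H_{i,t},A_{i,t})=m_{i,t}+\sum_{s\le t}A_{i,s}\theta_{i,s}^\intercal h_{t-s}$. Here $m_{i,t}\in\mathbb R$ and $\theta_{i,s},h_j\in\mathbb R^d$ are nonrandom, and arbitrary subject to bounded outcomes. Assumption \ref{as:rank} holds with $u(w)=h_{|w|}$.
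\end{example}

\begin{example}[Treatment acting through a narrow channel]
Let a hidden state in an arbitrary space move by a Markov kernel $P_{A_{i,t}}$ and then emit $(Y_{i,t},X_{i,t})$, with outcome mean $g$. If $\pi_{i,t}$ is the law of the state given $H_{i,t}$, then
\[
\Gamma_{i,t}(w)=\pi_{i,t}(P_1-P_0)P_{w_1}\cdots P_{w_{|w|}}g .
\]
Assumption \ref{as:rank} holds whenever $P_1-P_0$ has rank at most $d$. For instance, treatment may alter the transitions out of $d$ of infinitely many states. Such models have interactions of every order and need not mix.
\end{example}

The rank restriction forces a recursive structure.

\begin{proposition}\label{prop:real}
Under Assumptions \ref{as:causal}--\ref{as:rank}, there are real square matrices $M_1,\dots,M_k$ of order at most $d$, row vectors $g_1,\dots,g_k$ and random column vectors $b_1,\dots,b_k$ with the following properties almost surely. Let $\bg=(g_k,\dots,g_1)$ and let $\bb$ stack $b_1,\dots,b_k$. For $w\in\A_k$, let $x_t=w_t-p$, $D_w=\mathrm{diag}(x_1I,\dots,x_kI)$ and $R_w=\{I-\mathcal T(M)D_w\}^{-1}$.
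\begin{enumerate}
\item[(a)] $\mu(w)=\mu(p^k)+\bg D_wR_w\bb$ and $\|R_w\|\le2\sqrt d\,k$.
\item[(b)] In some Hermitian norm, every $M(\zeta)$ with $\zeta\in\mathbb T$ has operator norm at most $C\sqrt k$.
\item[(c)] $g_mM_{j_q}\cdots M_{j_1}b_j=(\partial_{p^{j_q-1}}\cdots\partial_{p^{j_1-1}}\partial_{p^{j-1}}\mu)(p^{m-1})$ for all $q\ge0$ and all indices in $\{1,\dots,k\}$.
\end{enumerate}
\end{proposition}

\subsection{Low-order interactions and inverse probability weighting}

Let $G$ have rows $g_m$ and let $B$ have columns $b_j$. Define the $k\times k$ matrices
\[
\Psi_\omega=k^{-|\omega|/2}\,GM(\omega)B,\qquad 0\le|\omega|<2d .
\]
By Proposition \ref{prop:real}(c), these are Fourier transforms, over the gaps between treatments, of interactions of order $|\omega|+1$. To estimate them, put $L=(2d+1)k$, assume $n\le T-L+1$, and set
\[
\chi_{i,t}=\frac{A_{i,t}-p}{p(1-p)},\qquad
\mathcal W_{i,s}=\prod_{t=s}^{s+L-1}\frac{p^{A_{i,t}}(1-p)^{1-A_{i,t}}}{e_{i,t}^{A_{i,t}}(1-e_{i,t})^{1-A_{i,t}}} .
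\]
The weights map the observed design to the Bernoulli design, under which they equal one. For $\omega=(\zeta_1,\dots,\zeta_q)$, write $t_0=s+j-1$ and $t_a=t_{a-1}+j_a$, and define
\begin{equation}\label{eq:psi}
\widehat\Psi_\omega(m,j)=\frac{k^{-q/2}}{Nn}\sum_{i,s}\mathcal W_{i,s}
\sum_{j_1,\dots,j_q=1}^k\zeta_1^{j_1}\cdots\zeta_q^{j_q}\,
\chi_{i,t_0}\cdots\chi_{i,t_q}Y_{i,t_q+m-1}.
\end{equation}
Also let $\widehat\mu_0=(Nn)^{-1}\sum_{i,s}\mathcal W_{i,s}Y_{i,s+k-1}$.

Under Bernoulli assignment, $\E\{\chi f(A)\}=f(1)-f(0)$. Hence, by the g-formula, replacing each $(i,s)$ summand by its conditional mean given $H_{i,s}$ turns $\widehat\Psi_\omega$ into $\Psi_\omega$ and $\widehat\mu_0$ into $\mu(p^k)$. Formula \eqref{eq:psi} is a weighted form of the cross-correlation method of Lee and Schetzen (1965).

\subsection{Algorithm details}

We do not estimate the factors $G$, $M$ and $B$. Instead, we express the recursion of Proposition \ref{prop:real} through the matrices $\Psi_\omega$. Consider arrays $\alpha=(\alpha_{\omega,t})$ with $\alpha_{\omega,t}\in\mathbb C^k$, $|\omega|<d$ and $1\le t\le k$, and put
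\[
\|\alpha\|_{(1)}=\sum_\omega\Big(\sum_t\|\alpha_{\omega,t}\|^2\Big)^{1/2},\qquad
\|\alpha\|_{(\infty)}=\max_\omega\Big(\sum_t\|\alpha_{\omega,t}\|^2\Big)^{1/2}.
\]
Define the linear maps
\[
(\mathcal P\alpha)_t=\sum_\omega k^{-|\omega|/2}M(\omega)B\alpha_{\omega,t},\qquad
(\mathcal Oz)_{\omega,t}=k^{-|\omega|/2}GM(\omega)z_t .
\]
The residual of the recursion and its output are
\[
\mathcal E_w(\alpha)=\mathcal O[\{I-\mathcal T(M)D_w\}\mathcal P\alpha-\bb],\qquad
\mathcal F_w(\alpha)=\bg D_w\mathcal P\alpha .
\]
With $\Psi^{[j]}_{\omega,\omega'}=(2\sqrt k)^{-1}\sum_{\zeta\in\mathbb T}\zeta^{-j}\Psi_{\omega\zeta\omega'}$, Fourier inversion gives
\begin{align}
\mathcal E_w(\alpha)_{\omega',t}&=\sum_\omega\Big\{\Psi_{\omega\omega'}\alpha_{\omega,t}-\sum_{l<t}x_l\Psi^{[t-l]}_{\omega,\omega'}\alpha_{\omega,l}\Big\}-\Psi_{\omega'}\be_t,\label{eq:res}\\
\mathcal F_w(\alpha)&=\sum_{\omega,t}x_t\,\be_{k+1-t}^\intercal\Psi_\omega\alpha_{\omega,t}.\label{eq:out}
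\end{align}
Let $\widehat{\mathcal E}_w$ and $\widehat{\mathcal F}_w$ be these expressions with $\widehat\Psi$ in place of $\Psi$.

\begin{algo}\label{alg}
Set $\Lambda=C_0k^{(3d-1)/2}$, with $C_0$ from Proposition \ref{prop:bridge} below.
\begin{enumerate}
\item Compute $\widehat\mu_0$ and $\widehat\Psi_\omega$ for $|\omega|<2d$.
\item For a regime $w$, let $\widehat\alpha$ minimize $\|\widehat{\mathcal E}_w(\alpha)\|_{(\infty)}$ over $\|\alpha\|_{(1)}\le\Lambda$, to within an additive tolerance $(Nn)^{-1/2}$.
\item Return $\widehat\mu(w)=\widehat\mu_0+\operatorname{Re}\widehat{\mathcal F}_w(\widehat\alpha)$.
\end{enumerate}
\end{algo}

For fixed $d$, Step 1 takes $Nn\,k^{O(d)}$ operations, and Step 2 is a second-order cone program of size $k^{O(d)}$.

Outside the Bernoulli design we use a \emph{stratified version}. Divide $[\delta,1-\delta]$ into $\lceil\sqrt k\rceil$ equal intervals and group the subjects by the interval containing $p(X_{i,0})$. Run the algorithm in each group with $p$ equal to the midpoint, and average the results in proportion to group size.

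\section{Statistical guarantee}\label{sec:theory}

The following bound is the core of the analysis. It involves no singular value of the unknown tensor.

\begin{proposition}\label{prop:bridge}
Under Assumptions \ref{as:causal}--\ref{as:rank}, there is a computable constant $C_0(d,\delta)\ge1$ such that the following holds almost surely. For every $w\in\A_k$ there are arrays $\alpha^*$ and $\beta^*$, each of $\|\cdot\|_{(1)}$ norm at most $C_0k^{(3d-1)/2}$, with $\mathcal E_w(\alpha^*)=0$ and
\begin{equation}\label{eq:bridge}
\mu(p^k)+\mathcal F_w(\alpha)-\mu(w)=\beta^{*\intercal}\mathcal E_w(\alpha)\quad\text{for all }\alpha .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:causal}--\ref{as:rank} hold, and let $1\le n\le T-(2d+1)k+1$.
\begin{enumerate}
\item[(a)] Under the Bernoulli design, Algorithm \ref{alg} satisfies
\[
\E\max_{w\in\A_k}|\widehat\mu(w)-\mu(w)|\le C\,\frac{k^{3d+1/2}(\log k)^{d+1/2}}{\sqrt{Nn}} .
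\]
\item[(b)] Under any design in Assumption \ref{as:design}, the stratified version satisfies
\[
\E\max_{w\in\A_k}|\widehat\mu(w)-\mu(w)|\le C\,e^{Ck\eta^2}\frac{k^{5d+1/4}}{\sqrt{Nn}} .
\]
\end{enumerate}
\end{theorem}

If $T\ge(4d+2)k$, the largest permitted $n$ is at least $T/2$. Part (a) then gives the rate stated in the Introduction, even for a single subject. The next result shows that its exponent cannot be improved.

\begin{theorem}\label{thm:lower}
Fix a Bernoulli design with $p\in[\delta,1-\delta]$. There is $k_0(d,\delta)$ such that, for $k\ge k_0$ and $1\le n\le T-k+1$,
\[
\inf_{\widehat\tau}\sup\E|\widehat\tau-\tau|\ge c\min\Big\{1,\frac{k^{3d+1/2}}{\sqrt{NT}}\Big\}.
\]
The supremum is over the models that satisfy Assumptions \ref{as:causal} and \ref{as:rank}.
\end{theorem}

The exponent has a simple interpretation. The difference of two rank-$d$ models can pass an effect through $2d$ stages. At each stage, randomization hides a factor $k$ because long runs of treatment are rare. It hides another factor $\sqrt k$ because random treatments cancel over a long lag.

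Part (b) of Theorem \ref{thm:upper} deteriorates as $k\eta^2$ grows. Some superpolynomial loss is unavoidable.

\begin{theorem}\label{thm:conf}
Let $0<\eta\le1/4$, $k\eta^2\ge16$ and $1\le n\le T-k+1$. Let the $X_{i,t}$ be independent random signs unaffected by treatment, and let $e_{i,t}=1/2+\eta X_{i,t-1}$. Over the models that satisfy Assumptions \ref{as:causal} and \ref{as:rank} with $d=1$,
\[
\inf_{\widehat\tau}\sup\E|\widehat\tau-\tau|\ge c\min\Big\{1,\frac{\exp\{c(k\eta^2)^{1/3}\}}{\sqrt{NT}}\Big\},
\]
where $c$ is an absolute constant.
\end{theorem}

Fix $d$, $\delta\le1/4$ and a sufficiently small target error. By Theorems \ref{thm:upper} and \ref{thm:conf}, the worst-case number of subject-periods needed is polynomial in $k$ if $k\eta^2=O(\log k)$. It is superpolynomial if $k\eta^2/\log^3k\to\infty$. Low blip rank thus overcomes the number of regimes, but not persistent time-varying confounding.

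\begin{remark}[Relation to earlier techniques]
That short products determine a series of finite Hankel rank goes back to Sch\"utzenberger (1961) and Fliess (1974). Statistical versions typically assume a lower bound on a singular value (Hsu et al., 2012). The arrays $\alpha^*$ and $\beta^*$ play the role of the bridge functions of Uehara et al.\ (2023), and \eqref{eq:bridge} is the corresponding duality. Here their existence and size are derived from the rank and the bounded outcomes. Lemma \ref{lem:two} is a resolvent analogue of a uniform bound on matrix products conjectured by Epperlein and Wirth (2025); for that bound, see Colbrook and Stepaniants (2026, Theorem 2.1). The proof of Theorem \ref{thm:conf} adapts noise shaping from sigma-delta quantization (G\"unt\"urk, 2003).
\end{remark}

\section{Discussion}\label{sec:disc}

In a Bernoulli trial with bounded outcomes, a rank restriction on the blips reduces the cost of long regimes from exponential to polynomial. The optimal exponent is attained by convex programming. The restriction neither implies nor follows from a low Tucker rank of the outcome tensor. In Example \ref{ex:tucker}, for instance, the blip rank grows with $k$.

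Several limits should be kept in mind. Assumption \ref{as:rank} concerns the process beyond the end of the study, which is how bounded outcomes rule out explosive dynamics. The estimator needs known propensity scores and follow-up at least $2d+1$ times the regime length. The constants grow quickly with $d$. It remains open to remove the logarithms in Theorem \ref{thm:upper}(a), to close the gap between $\exp\{c(k\eta^2)^{1/3}\}$ and $\exp(Ck\eta^2)$, and to treat dynamic regimes.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agarwal, A., Han, S., Saha, D., Syrgkanis, V., \& Yoon, H. (2026). Synthetic blips: Generalizing synthetic controls for dynamic treatment effects. arXiv:2210.11003.

Boruvka, A., Almirall, D., Witkiewitz, K., \& Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. \emph{J. Amer. Statist. Assoc.}, 113, 1112--1121.

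Colbrook, M. J., \& Stepaniants, G. (2026). Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370.

Epperlein, J., \& Wirth, F. (2025). The joint spectral radius is pointwise H\"older continuous. arXiv:2311.18633.

Farias, V., Li, A., Peng, T., \& Zheng, A. (2022). Markovian interference in experiments. \emph{NeurIPS}.

Fliess, M. (1974). Matrices de Hankel. \emph{J. Math. Pures Appl.}, 53, 197--222.

Gao, C., Chen, H., Zhang, A. R., \& Yang, S. (2025). Causal inference on sequential treatments via tensor completion. arXiv:2511.15866.

G\"unt\"urk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.}, 56, 1608--1630.

Hsu, D., Kakade, S. M., \& Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. \emph{J. Comput. System Sci.}, 78, 1460--1480.

Hu, Y., \& Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.}, 51, 1561--1585.

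Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Lee, Y. W., \& Schetzen, M. (1965). Measurement of the Wiener kernels of a non-linear system by cross-correlation. \emph{Internat. J. Control}, 2, 237--254.

Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y., \& Chen, C. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

Mandal, D., \& Parkes, D. C. (2019). Weighted tensor completion for time-series causal inference. arXiv:1902.04646.

Neugebauer, R., van der Laan, M. J., Joffe, M. M., \& Tager, I. B. (2007). Causal inference in longitudinal studies with history-restricted marginal structural models. \emph{Electron. J. Stat.}, 1, 119--154.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22, 146--163.

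Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling}, 7, 1393--1512.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods}, 23, 2379--2412.

Sch\"utzenberger, M. P. (1961). On the definition of a family of automata. \emph{Inform. Control}, 4, 245--270.

Uehara, M., et al.\ (2023). Future-dependent value-based off-policy evaluation in POMDPs. \emph{NeurIPS}.

Zhang, Y., \& Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. \emph{ICLR}.
\par}

\appendix
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

We use Propositions \ref{prop:real} and \ref{prop:bridge}, which are proved in Sections \ref{app:real} and \ref{app:bridge}.

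\paragraph{Step 1: a deterministic bound.}
Let $\varepsilon=\max_{|\omega|<2d}\|\widehat\Psi_\omega-\Psi_\omega\|$. Both $\Psi_{\omega\zeta\omega'}$ and its estimate are polynomials in $\zeta$ with exponents $1,\dots,k$. Hence \eqref{eq:toep} bounds the error of each convolution operator in \eqref{eq:res} by $\sqrt k\,\varepsilon$. For $\|\alpha\|_{(1)}\le\Lambda$, it follows that
\[
\|\widehat{\mathcal E}_w(\alpha)-\mathcal E_w(\alpha)\|_{(\infty)}\le\varepsilon\Lambda+\sqrt k\,\varepsilon\Lambda+\sqrt k\,\varepsilon\le3\sqrt k\,\varepsilon\Lambda .
\]
Likewise, \eqref{eq:out} gives $|\widehat{\mathcal F}_w(\alpha)-\mathcal F_w(\alpha)|\le\sqrt k\,\varepsilon\Lambda$. Comparing $\widehat\alpha$ with the feasible point $\alpha^*$ yields $\|\mathcal E_w(\widehat\alpha)\|_{(\infty)}\le6\sqrt k\,\varepsilon\Lambda+(Nn)^{-1/2}$. By \eqref{eq:bridge},
\begin{equation}\label{eq:det}
\max_w|\widehat\mu(w)-\mu(w)|\le|\widehat\mu_0-\mu(p^k)|+7C_0^2k^{3d-1/2}\varepsilon+\Lambda(Nn)^{-1/2}.
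\end{equation}

\paragraph{Step 2: part (b).}
Condition on the baseline covariates and consider one group, of size $N'$. There $|e_{i,t}-p|\le\eta+k^{-1/2}$. Each factor of $\mathcal W_{i,s}$ has conditional second moment $1+(e_{i,t}-p)^2/\{e_{i,t}(1-e_{i,t})\}$. Hence $\E\mathcal W_{i,s}^2\le Ce^{Ck\eta^2}$.

Center each $(i,s)$ summand at its conditional mean given $H_{i,s}$. Two centered summands are uncorrelated if their subjects differ or their starting times are at least $L$ apart. The inner sum in \eqref{eq:psi} is at most $Ck^q$ in modulus. Therefore
\[
\E|\widehat\mu_0-\mu(p^k)|^2\le\frac{Cke^{Ck\eta^2}}{N'n},\qquad
\E\|\widehat\Psi_\omega-\Psi_\omega\|_F^2\le\frac{Ck^{q+3}e^{Ck\eta^2}}{N'n}.
\]
Summing over the $(2k)^q$ strings of each length $q<2d$ gives $\E\varepsilon^2\le Ck^{4d+1}e^{Ck\eta^2}/(N'n)$. By \eqref{eq:det}, the expected error in the group is at most $Ce^{Ck\eta^2}k^{5d}/\sqrt{N'n}$. By Cauchy--Schwarz, the sum of $\sqrt{N'}/N$ over the groups is at most $Ck^{1/4}/\sqrt N$. This proves (b).

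\paragraph{Step 3: block sums under the Bernoulli design.}
For martingale differences $U_l$ in a Euclidean space and $r\ge2$,
\begin{equation}\label{eq:rio}
\Big\|\sum_lU_l\Big\|_{L^r}^2\le(r-1)\sum_l\|U_l\|_{L^r}^2 .
\end{equation}
The scalar case is Theorem 2.1 of Rio (2009). The vector case follows by projecting on an independent Gaussian vector. Take $r=\lceil\log k\rceil+2$. The $L^r$ norm of a maximum of $k^{O(d)}$ variables is then at most $C$ times the largest of their norms.

Fix a subject, a column $j$ and a string $\omega$ of length $q$. Let $Z_s\in\mathbb C^k$ be the vector, indexed by $m$, of inner sums in \eqref{eq:psi}. Let $J$ be a set of at most $L$ consecutive starting times. All periods involved then lie in an interval of length $2L$. Define
\[
P_t^{(0)}=\chi_t1\{t-j+1\in J\},\qquad
P_t^{(a)}=\chi_t\sum_{l=1}^k\zeta_a^lP_{t-l}^{(a-1)} .
\]
Each $P^{(a)}$ is a martingale difference sequence, and $|\chi_t|\le1/\delta$. Repeated use of \eqref{eq:rio} gives $\sum_t\|P_t^{(q)}\|_{L^r}^2\le C(rk)^q|J|$. One more use gives
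\[
\Big\|\sum_t\zeta^tP_t^{(q)}\Big\|_{L^r}^2\le Cr^{q+1}k^q|J|\qquad(|\zeta|=1).
\]
Now $\sum_{s\in J}Z_s(m)=\sum_tP_t^{(q)}Y_{t+m-1}$ is part of a cyclic correlation of length $2L$. By Parseval's identity, its Euclidean norm is at most $\sqrt{2L}\max_{\zeta^{2L}=1}|\sum_t\zeta^tP_t^{(q)}|$. Thus
\begin{equation}\label{eq:block}
\Big\|\sum_{s\in J}Z_s\Big\|_{L^r}^2\le C(rk)^{q+1}|J| .
\end{equation}

\paragraph{Step 4: their conditional means.}
For a set $S=\{t_0,\dots,t_q\}$ occurring in $Z_s$, put $\chi_S=\prod_{l\in S}\chi_l$ and $c_{S,t}=\E(\chi_SY_t\mid H_s)$. Let $\sigma_{s,t}$ be the sum of $c_{S,t}^2$ over the $k^q$ sets occurring in $Z_s$. Cauchy--Schwarz gives
\[
\Big\|\sum_{s\in J}\E(Z_s\mid H_s)\Big\|^2\le|J|k^q\sum_t\sum_{s\in J}\sigma_{s,t},
\]
where $t$ takes at most $2L$ values.

Fix $t$. For sets with starting times at least $s$, the variables $c_{S,t}\chi_S$ are orthogonal given $H_s$. Indeed, two distinct sets have the same size, so the last element $l$ of their symmetric difference is at least the minimum of each. Both coefficients are therefore $H_l$-measurable. The later factors are squares with constant conditional means, and $\chi_l$ has conditional mean zero.

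Let $U$ be the sum of these variables over starting times $s'\in J$ with $s'\ge s$, and let $\Sigma=\E(\sum_{s'\in J,\,s'\ge s}\sigma_{s',t}\mid H_s)$. Then $\E(UY_t\mid H_s)=\Sigma$ and $\E(U^2\mid H_s)=\{p(1-p)\}^{-q-1}\Sigma$. Since $|Y_t|\le1$, Cauchy--Schwarz gives $\Sigma\le C$.

Expand the $r$th power of $\sum_s\sigma_{s,t}$, order the indices, and integrate them out starting from the last. This gives $\E(\sum_s\sigma_{s,t})^r\le r!\,C^r$. Consequently \eqref{eq:block} also holds with $\E(Z_s\mid H_s)$ in place of $Z_s$.

\paragraph{Step 5: part (a).}
Split the starting times into consecutive blocks of length $L$, the last possibly shorter. Reveal the subjects one after another. The sums of $Z_s-\E(Z_s\mid H_s)$ over odd blocks form martingale differences, as do those over even blocks. By \eqref{eq:rio} and Steps 3 and 4, each column of $\widehat\Psi_\omega-\Psi_\omega$ has squared $L^r$ norm at most $Ckr^{q+2}/(Nn)$. Summing over the columns and maximizing over $\omega$ yields
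\[
\E\varepsilon\le Ck\,r^{d+1/2}/\sqrt{Nn}.
\]
Insert this in \eqref{eq:det}, and bound the error of $\widehat\mu_0$ as in Step 2. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's argument with data-dependent targets. Suppose two data laws $\pr_0,\pr_1$ have divergence at most $1/8$, and $|\tau^1-\tau^0|\ge\Delta$ with probability at least $3/4$ under $\pr_0$. By Pinsker's inequality, this event has mass at least $1/2$ under $\min(\pr_0,\pr_1)$. The two risks of any estimator therefore sum to at least $\Delta/2$.

\paragraph{Step 1: one stage.}
Let $\rho=1-1/k$. Given treatments $a_t$, put $x_t=a_t-p$. Define a linear operator $\mathcal S$ on sequences $(\iota_t)_{t\ge1}$ by $m_1=0$ and
\[
z_t=m_t+\iota_t/k,\qquad m_{t+1}=\rho(pm_t+x_tz_t),\qquad
(\mathcal S\iota)_t=\frac1k\sum_{l=1\vee(t-k)}^{t-1}x_lz_l .
\]
Equivalently, $m_{t+1}=\rho(a_tm_t+x_t\iota_t/k)$. Hence $|z_t|\le k^{-1}\sum_{l\le t}\rho^{t-l}|\iota_l|$. It follows that $\mathcal S$ is a contraction in the supremum norm. Under any treatment law, it is also a contraction in $\|\iota\|_*=\sup_t\|\iota_t\|_{L^2}$.

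Under the Bernoulli design, if $\iota$ is predictable, then
\[
\|m_{t+1}\|_{L^2}\le\sqrt p\,\|m_t\|_{L^2}+\|\iota\|_*/k .
\]
So $\|z\|_*\le C\|\iota\|_*/k$. The products $x_tz_t$ are martingale differences, and therefore
\begin{equation}\label{eq:stage}
\|\mathcal S\iota\|_*\le Ck^{-3/2}\|\iota\|_* .
\end{equation}
The sequence $\mathcal S\iota$ is again predictable.

\paragraph{Step 2: two models of rank at most $d$.}
Let $\mathbf1$ be the constant sequence and define
\[
y^0=\mathcal S^d\mathbf1,\qquad
y^1=\mathcal S^d(\mathbf1+y^1/2)=\sum_{l\ge1}2^{1-l}\mathcal S^{ld}\mathbf1 .
\]
Both are bounded by $2$. Fix $0<\theta\le1/8$ and set $Y_0=0$. In model $j\in\{0,1\}$, an independent coin with success probability $1/k$ is tossed in each period and recorded as $X_t$. On success, $Y_t$ is drawn from Bernoulli$(1/2+\theta y_t^j)$. Otherwise $Y_t=Y_{t-1}$. Thus, for $|w|=m$,
\begin{equation}\label{eq:Q}
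Q_s(w)=\rho^mY_{s-1}+\frac1k\sum_{t=s}^{s+m-1}\rho^{s+m-1-t}(1/2+\theta y_t^j),
\end{equation}
where $y^j$ is evaluated along $(A_{1:(s-1)},w)$.

Each model has $d$ stages. Collect their variables $z_t$ in a vector $\boldsymbol z_t\in\mathbb R^d$. Both $\boldsymbol z_t$ and $y_t^j$ equal a constant plus a time-invariant linear filter of $(x_l\boldsymbol z_l)_{l<t}$. Switching $a_t$ from $0$ to $1$ changes $x_t\boldsymbol z_t$ by $\boldsymbol z_t$. All later changes are linear in $\boldsymbol z_t$, with coefficients that depend only on the subsequent word. By \eqref{eq:Q}, Assumption \ref{as:rank} holds with $V_t=\boldsymbol z_t$.

By \eqref{eq:stage} and contraction, $\|y^1-y^0\|_*\le\|\mathcal S^{2d}\mathbf1\|_*\le Ck^{-3d}$. The chain rule bounds the divergence between the data laws by $CNT\theta^2k^{-6d-1}$. This is at most $1/8$ for $\theta=c\min\{1,k^{3d+1/2}/\sqrt{NT}\}$.

\paragraph{Step 3: separation.}
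Fix a starting time $s$. Along $(A_{1:(s-1)},0^k)$, a stage with input $\mathbf1$ has $\|z\|_*\le C/k$. By contraction, $\|y^1-y^0\|_*\le C/k$.

Along $(A_{1:(s-1)},1^k)$, split the input as $\mathbf1_{t<s}+\mathbf1_{t\ge s}$. For the first part, $|m_t|\le|m_s|$ when $t\ge s$. This part therefore also contributes at most $C/k$ in $\|\cdot\|_*$.

The response to the second part is deterministic and nonnegative. Put $(\mathcal J\iota)_t=k^{-1}\sum_{s\le l<t}\iota_l$. Since $\rho^k\ge1/4$, every nonnegative input that vanishes before $s$ satisfies $\mathcal S\iota\ge(\delta^2/4)\mathcal J^2\iota$ on $[s,s+k-1]$. By \eqref{eq:Q}, the second part contributes at least
\[
\frac\theta8\Big(\frac{\delta^2}4\Big)^{2d}\binom{k}{4d+1}k^{-4d-1}\ge c\theta
\]
to the difference between the two values of $Q_s(1^k)$, once $k\ge k_0$.

Averaging over $i$ and $s$ shows that $\tau^1-\tau^0\ge\theta(c-\xi)$ with $\|\xi\|_{L^2}\le C/k$. For large $k_0$, this exceeds $c\theta/2$ with probability at least $3/4$. \qed

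\subsection{Proof of Theorem \ref{thm:conf}}

\paragraph{Step 1: two filters.}
Set $\lambda=\lfloor(k\eta^2/16)^{1/3}\rfloor\ge1$, $\nu=\eta^2/\lambda^2$ and $\ell=\lceil8/\nu\rceil$. Define
\[
h(z)=\Big(\frac{1+z+\dots+z^{\ell-1}}{\ell}\Big)^\lambda,\qquad
\phi(z)=e^{-\lambda g(z)},\qquad g(z)=\frac{\nu z}{1-(1-\nu)z},
\]
and let $h_j$ and $\phi_j$ be the Taylor coefficients. The $h_j$ are nonnegative, sum to one and vanish for $j>k/2$. Also $\phi_0=1$.

The map $g$ sends the unit circle to the circle with diameter $[-\nu/(2-\nu),1]$. Hence $|\phi|\le e^{\lambda\nu}\le2$ on the unit circle, and Parseval's identity gives
\begin{equation}\label{eq:phi}
\sum_{j\ge1}\phi_j^2\le e^{2\lambda\nu}-1\le4\eta^2/\lambda .
\end{equation}
Let $|z|=1$. If $|z-1|\le\nu/2$, then $|g(z)-1|\le|z-1|/\nu\le1/2$, so $|\phi(z)|\le e^{-\lambda/2}$. Otherwise $|h(z)|\le\{4/(\ell\nu)\}^\lambda\le2^{-\lambda}$. In both cases
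\begin{equation}\label{eq:hphi}
|h(z)\phi(z)|\le2e^{-\lambda/2}.
\end{equation}

\paragraph{Step 2: the model.}
Let all sequences below vanish for $t\le0$, and define recursively
\[
\widetilde\psi_t=\eta^{-1}\sum_{j\ge1}\phi_j\xi_{t-j},\qquad
Z_t=(A_t-1/2)(1+X_{t-1}\psi_t),\qquad \xi_t=Z_t-\eta\psi_t ,
\]
where $\psi_t$ is $\widetilde\psi_t$ clipped to $[-1,1]$. Then $|Z_t|\le1$ and $|\xi_t|\le2$. Given the treatments and covariates, let the $Y_t$ be independent Bernoulli variables with means $1/2+\theta(h*Z)_t$, where $0\le\theta\le1/4$. The same equations define the potential outcomes.

The sign $X_{t-1}$ is independent of $\psi_t$. Under a static regime, the conditional mean of $Z_t$ before that sign is revealed is therefore $a_t-1/2$. It follows that
\[
\Gamma_t(w)=\theta(1+X_{t-1}\psi_t)h_{|w|},\qquad \tau=\theta .
\]
So the blip rank is at most one.

\paragraph{Step 3: the observed law.}
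Under the observational design, $\E(Z_t\mid X_{0:(t-2)},A_{1:(t-1)})=\eta\psi_t$. Thus the $\xi_t$ are martingale differences, and
\[
Z=\phi*\xi+\eta(\psi-\widetilde\psi).
\]
By \eqref{eq:phi} and Azuma's inequality, $\pr(|\widetilde\psi_t|>x)\le2e^{-\lambda x^2/32}$. Hence $\E(\psi_t-\widetilde\psi_t)^2\le64e^{-\lambda/32}$. By orthogonality and \eqref{eq:hphi}, $\E(h*\phi*\xi)_t^2\le16e^{-\lambda}$. Since $h$ is a probability vector, $\E(h*Z)_t^2\le Ce^{-\lambda/32}$.

The divergence between the data laws at $\theta$ and at $0$ is therefore at most $CNT\theta^2e^{-\lambda/32}$. Take $\theta=c\min\{1,e^{\lambda/64}/\sqrt{NT}\}$ and apply Le Cam's argument. \qed

\subsection{Proof of Proposition \ref{prop:real}}\label{app:real}

\paragraph{Step 1: the blip space is closed under differencing.}
Let $\mathcal U$ be a linear space of functions on $\A$, of least dimension, that contains every $\Gamma_{i,t}$ almost surely. Then $\dim\mathcal U\le d$. Its bounded elements form a subspace with the same property, so all its elements are bounded.

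Assumption \ref{as:causal} gives $Q_{i,t}(aw)=\E\{Q_{i,t+1}(w)\mid H_{i,t},A_{i,t}=a\}$. Thus $\partial_vQ_{i,t}$ is an iterated conditional expectation of $\Gamma_{i,t+|v|}$. An element of $\mathcal U$ is determined linearly by its values at finitely many words. Membership in $\mathcal U$ therefore amounts to countably many finite linear identities, and conditional expectations preserve these. Hence $\partial_vQ_{i,t}$ and $\partial_v\mu$ lie in $\mathcal U$ almost surely. So does
\[
\partial_v\Gamma_{i,t}=\partial_{1v}Q_{i,t}-\partial_{0v}Q_{i,t}.
\]
By minimality, the subspace $\{f\in\mathcal U:\partial_vf\in\mathcal U\}$ equals $\mathcal U$.

Thus every $\partial_v$ maps $\mathcal U$ into itself, with norm at most $2$ in the supremum norm. John's theorem states that a real or complex norm in dimension at most $d$ is within a factor $\sqrt d$ of an inner-product norm. We may therefore choose coordinates on $\mathcal U$ in which $\|\partial_v\|\le2\sqrt d$ for all $v$. Define
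\[
M_j=\partial_{p^{j-1}}|_{\mathcal U},\qquad g_mf=f(p^{m-1}),\qquad b_j=\partial_{p^{j-1}}\mu .
\]
Part (c) is then immediate.

\paragraph{Step 2: part (a).}
Changing one letter at a time shows that, for any $f$ and any $w$ of length $m$,
\[
f(w)=f(p^m)+\sum_{t=1}^m(w_t-p)(\partial_{w_{1:(t-1)}}f)(p^{m-t}).
\]
Put $z_t=\partial_{w_{1:(t-1)}}\mu$. Apply this telescoping to $\mu(w)$, and also to the prefix $w_{1:(t-1)}$ in $z_t$, to obtain
\[
\mu(w)=\mu(p^k)+\sum_tx_tg_{k+1-t}z_t,\qquad z_t=b_t+\sum_{l<t}x_lM_{t-l}z_l .
\]
This is the formula in (a). The same telescoping gives, on $\mathcal U$ and for $t>l$,
\[
\partial_{w_{(l+1):(t-1)}}=M_{t-l}+\sum_{l<m<t}x_mM_{t-m}\partial_{w_{(l+1):(m-1)}} .
\]
Hence the $(t,l)$ block of $R_w$ is $x_l\partial_{w_{(l+1):(t-1)}}$ for $t>l$, and it is $I$ for $t=l$. Every block has norm at most $2\sqrt d$, so $\|R_w\|\le2\sqrt d\,k$.

\paragraph{Step 3: part (b).}
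Let $f$ lie in the complexification of $\mathcal U$, and let $|\omega|=q\ge1$. For independent Bernoulli$(p)$ letters $A_t$,
\[
\{M(\omega)f\}(w)=\sum_{t\le qk}\E\{P_t\,f(A_{1:t}w)\}.
\]
Here $P_t$ is a sum of distinct products $\chi_{t_1}\cdots\chi_{t_q}$ with $t_1<\dots<t_q=t$ and coefficients of modulus one. There are $k^q$ products in all, and they are orthogonal. With $\lambda_0=[k/\{p(1-p)\}]^{1/2}$, Cauchy--Schwarz gives
\[
\|M(\omega)f\|_\infty\le\sqrt{qk}\,\lambda_0^q\|f\|_\infty .
\]
Thus $\sup_\omega(2\lambda_0)^{-|\omega|}\|M(\omega)f\|_\infty$ is a finite norm. In it, each $M(\zeta)$ has operator norm at most $2\lambda_0$. John's theorem completes the proof. \qed

\subsection{Additional lemmas and proof of Proposition \ref{prop:bridge}}\label{app:bridge}

\begin{lemma}\label{lem:short}
Let $K(\zeta)$, $\zeta\in\mathbb T$, be contractions on a Hermitian space of dimension at most $d$. For every vector $z$ and string $\omega$, the vector $K(\omega)z$ is a linear combination of the $K(\omega')z$ with $|\omega'|<d$. The absolute coefficients can be taken to sum to at most $3^{d-1}d^{|\omega|}$.
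\end{lemma}

\begin{proof}
Assume $z\ne0$, and set $s_1=\|z\|$ and $v_1=z/s_1$. Given orthonormal $v_1,\dots,v_j$ with span $E_j$, let
\[
s_{j+1}=\max_{a\le j,\ \zeta}s_a\operatorname{dist}\{K(\zeta)v_a,E_j\}.
\]
If this is zero, then $E_j$ is invariant and we stop. Otherwise let $v_{j+1}$ be the normalized residual of a maximizer. We have $s_{j+1}\le s_j$, because the distances for $a<j$ can only have decreased and the distance for $a=j$ is at most one.

In the basis $f_j=s_jv_j$, the $(l,a)$ entry of $K(\zeta)$ has modulus $s_a|\langle K(\zeta)v_a,v_l\rangle|/s_l\le1$. For $l\le a$ this follows from monotonicity, and for $l>a$ from the definition of $s_l$.

Each $f_{j+1}$ equals some $K(\zeta)f_a$, with $a\le j$, minus a combination of $f_1,\dots,f_j$ whose coefficients have modulus at most one. So $f_j$ is a combination of the $K(\omega')z$ with $|\omega'|<j$. The absolute coefficient sums $c_j$ satisfy $c_1=1$ and $c_{j+1}\le2\sum_{l\le j}c_l$, whence $\sum_jc_j\le3^{d-1}$. Finally, each coordinate of $K(\omega)f_1$ has modulus at most $d^{|\omega|}$.
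\end{proof}

In the next two lemmas, $D=\mathrm{diag}(x_tI)$ with $|x_t|\le1$, and $R=\{I-\mathcal T(M)D\}^{-1}$. A Hermitian norm is extended to $k$-tuples by summing squares.

\begin{lemma}\label{lem:two}
Consider two Hermitian norms on a space of dimension at most $d$, and let $\kappa,\lambda\ge1$. Suppose $\|R\|\le\kappa$ in the first norm and $\max_\zeta\|M(\zeta)\|\le\lambda$ in the second. Then $\|R\|\le4d\kappa(4d^2\kappa\lambda)^{d-1}$ in the second norm.
\end{lemma}

\begin{proof}
Choose coordinates in which the two norms are $\|z\|$ and $\|Sz\|$, with $S=\mathrm{diag}(s_1\ge s_2\ge\cdots>0)$. Then $|M(\zeta)_{ab}|\le\lambda s_b/s_a$.

Put $\gamma=4d^2\kappa\lambda$. Split the coordinates into consecutive groups by cutting wherever $s_a/s_{a+1}>\gamma$. Factor $S=\widetilde SS'$ into positive diagonal matrices with $\widetilde s_a/\widetilde s_{a+1}=\min(\gamma,s_a/s_{a+1})$. The entries of $S'$ are nonincreasing and constant on groups. The condition number of $\widetilde S$ is at most $\gamma^{d-1}$.

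Write $M_j=M_j^0+E_j$, where $E_j$ consists of the entries $(a,b)$ with $a$ in an earlier group than $b$. For these entries, $s_b/s_a\le\widetilde s_b/\widetilde s_a\le1/\gamma$. So both $E(\zeta)$ and $S'E(\zeta)S'^{-1}$ have entries at most $\lambda/\gamma$ in modulus. By \eqref{eq:toep}, both $\mathcal T(E)D$ and its blockwise conjugate by $S'$ have norm at most $1/(4d\kappa)$.

A Neumann series shows that $R^0=\{I-\mathcal T(M^0)D\}^{-1}$ has norm at most $2\kappa$. View $R^0$ as an array of $k\times k$ matrices indexed by coordinates $(a,b)$. It is a polynomial in $\mathcal T(M^0)D$, so its $(a,b)$ matrix vanishes when $a$ is in an earlier group than $b$. Conjugation by $S'$ multiplies each remaining matrix by $s_a'/s_b'\le1$. Hence $\|S'R^0S'^{-1}\|\le2d\kappa$.

A second Neumann series gives $\|S'RS'^{-1}\|\le4d\kappa$. Conjugating by $\widetilde S$ costs at most $\gamma^{d-1}$.
\end{proof}

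\begin{lemma}\label{lem:lift}
Let the $M_j$ have order at most $d$. Suppose that $\|R\|\le c_1k$, and that $\max_\zeta\|M(\zeta)\|\le c_1\sqrt k$ in some Hermitian norm, where $c_1\ge1$. Then for every $B$ there is an array $\alpha$ with $\mathcal P\alpha=R\bb$ and $\|\alpha\|_{(1)}\le C(d,c_1)k^{(3d-1)/2}$.
\end{lemma}

\begin{proof}
Call $k^{-|\omega|/2}M(\omega)By$ an atom if $|\omega|<d$ and $\|y\|\le1$. The atoms form a compact set. Let $E$ be their span, which we may assume is nonzero. Choose a basis of $E$ consisting of atoms
\[
f_a=k^{-|\omega_a|/2}M(\omega_a)By_a
\]
and having the largest absolute determinant among such bases. By Cramer's rule, its coordinate functionals $\varphi_a$ are at most one in modulus on every atom.

Apply Lemma \ref{lem:short} to $K(\zeta)=M(\zeta)/(c_1\sqrt k)$ and $z=By_a$. It shows that $M(\zeta)f_a$ is a combination of atoms with absolute coefficient sum at most $C\sqrt k$. Hence $E$ is invariant under every $M(\zeta)$, and by Fourier inversion under every $M_j$.

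Give $E$ the Hermitian norm $\|\cdot\|_E$ in which the $f_a$ are orthonormal. Then $\|M(\zeta)\|_E\le C\sqrt k$. Lemma \ref{lem:two}, applied on $E$, gives $\|R\|_E\le Ck(k^{3/2})^{d-1}$.

Since $|\varphi_a(By)|\le1$ for all unit $y$, we have $\sum_j|\varphi_a(b_j)|^2\le1$, and so $\|\bb\|_E\le\sqrt d$. Put $z=R\bb$ and
\[
\alpha_{\omega,t}=\sum_{a:\,\omega_a=\omega}\varphi_a(z_t)y_a .
\]
Then $\mathcal P\alpha=z$ and $\|\alpha\|_{(1)}\le\sqrt d\,\|z\|_E\le Ck^{(3d-1)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bridge}]
Proposition \ref{prop:real} verifies the hypotheses of Lemma \ref{lem:lift}. The lemma gives $\alpha^*$ of the required norm with $\mathcal P\alpha^*=R_w\bb$, so $\mathcal E_w(\alpha^*)=0$.

For the second array, note that
\[
(\bg D_wR_w)^\intercal=D_w\{I-\mathcal T(M)^\intercal D_w\}^{-1}\bg^\intercal .
\]
The inverse here equals $D_w^{-1}R_w^\intercal D_w$, whose norm is at most $2\sqrt d\,k/\delta$. After time is reversed, it is the resolvent of the system with matrices $M_j^\intercal$, and $\bg^\intercal$ stacks the columns of $G^\intercal$. Proposition \ref{prop:real}(b) holds for the transposes in the dual norm.

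Apply Lemma \ref{lem:lift} to this system. Then reverse the strings, restore the time order and multiply the entries at time $t$ by $x_t$. This produces $\beta^*$ of the required norm with $\beta^{*\intercal}\mathcal O=\bg D_wR_w$. Therefore
\[
\beta^{*\intercal}\mathcal E_w(\alpha)=\bg D_w\mathcal P\alpha-\bg D_wR_w\bb=\mathcal F_w(\alpha)-\{\mu(w)-\mu(p^k)\},
\]
which is \eqref{eq:bridge}.
\end{proof}

\end{document}
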